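# A dichotomy of easy and hard constraint languages for elitist evolutionary algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies weighted constraint problems by their computation time for elitist, mutation-only $(\mu+\lambda)$ evolutionary algorithms with mutation rate $\chi/n$ and polynomial population sizes. Firstly, every finite language of non-negative rational constraints over a finite domain is shown to have a computable rational threshold $\alpha$. The algorithms reach approximation ratio $\alpha$ in polynomial mean time, for all weights and all initial populations. Any larger ratio needs exponential mean time in the worst case, provided that parents win ties, the domain is Boolean, or the language is a core. Under this proviso every language is either easy or hard, and it is decidable which. Then the easy cores and the easy Boolean languages are described explicitly. Finally, an example over three values shows that the proviso cannot be dropped.

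**Key words:** algorithm analysis, dichotomy theorem, drift analysis, evolutionary computation, valued constraint satisfaction

## 1. Introduction

A basic question in the theory of evolutionary algorithms (EAs) is which problems they solve efficiently. He and Yao (2004) defined an Easy Class and a Hard Class, and characterised both by the existence of a distance function with suitable drift. In the necessity part of their argument, the distance function is the unknown hitting time itself. The characterisation therefore does not say which problems lie in which class, or whether the two classes are exhaustive.

Finding distance functions is still a recognised difficulty (Doerr and Neumann, 2021). For individual fitness functions, efficient predictive measures of hardness do not exist under standard complexity assumptions (He et al., 2007). Most knowledge comes from studying one problem at a time. Linear functions and monotone polynomials of bounded degree are easy (Droste et al., 2002; Wegener and Witt, 2005b). Superpolynomial lower bounds are known for quadratic functions, minimum cuts, and 2-CNF and Horn formulae (Wegener and Witt, 2005a; Neumann et al., 2011; Sutton, 2016). The absence of local optima is not enough for efficiency, since ascents may be exponentially long (Droste et al., 2002; Kaznatcheev and Vazquez Alferez, 2024).

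Complexity theory obtains complete classifications by fixing the *language* of constraints from which instances are built (Schaefer, 1978). In particular, every finite-valued language is either tractable or NP-hard (Thapper and Živný, 2016). This paper gives such a classification for elitist, mutation-only EAs, covering both exact and approximate optimisation. To our knowledge, none was known for any EA. It needs no complexity assumption, but the lower bounds need a condition on ties, which always holds for bit strings.

The classification rests on two facts about constraints of arity at most $r$. If some instance has a poor local optimum under changes of $r$ variables, then other instances have an equally poor one under changes of linearly many variables. If no instance has one, then every poor point admits a change of at most $r$ variables that recovers an inverse polynomial fraction of its deficit. For Max-2-SAT, the failure of neighbourhoods of radius $o(n)$ was shown by Khanna et al. (1998). Our proofs adapt the use of Farkas' lemma from the theory of fractional polymorphisms (Cohen et al., 2013), and lead to multiplicative drift in the sense of Doerr et al. (2012).

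Section 2 sets up the problems and algorithms. Section 3 gives upper and lower bounds which meet at a threshold. Section 4 makes the results explicit for two families of languages, and Section 5 states the classification. Section 6 discusses what remains open. All proofs are in the appendix.

## 2. Mathematical models of problems and EAs

Let $D$ be a set of $q\ge2$ values. A *language* $\Gamma$ is a finite set of functions $\varphi:D^j\to\mathbb Q_{\ge0}$ with arities $1\le j\le r$, not all of them constant. An *instance* is a function

$$f(x)=\sum_l \omega_l\,\varphi_l(x_{S_l}),\qquad x\in D^n,$$

to be maximised. Here $\varphi_l\in\Gamma$, the weights $\omega_l$ are positive reals, and $S_l$ is a tuple of distinct variables. Repeated variables are covered by adding to $\Gamma$ the functions obtained by identifying arguments. We write $f^*=\max f$, $d$ for the Hamming distance, and $x^{i\to e}$ for $x$ with entry $i$ replaced by $e$.

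Let $\Delta_k(x)=\max\{f(z)-f(x);\ d(z,x)\le k\}$. Call $x$ a *$k$-local optimum* if $\Delta_k(x)=0$. Define

$$\alpha=\alpha(\Gamma)=\inf\{f(x)/f^*;\ f\text{ an instance with }f^*>0,\ x\text{ an }r\text{-local optimum of }f\}.\tag{1}$$

The population $\xi_t$ of a $(\mu+\lambda)$ EA has $\mu$ individuals. A generation consists of two steps.

**Mutation:** Choose $\lambda$ parents from $\xi_t$. Any rule is allowed if, given the past, it includes a fittest individual with probability at least $1/\mu$. Each parent produces one offspring. Every variable is changed independently with probability $\chi/n$ to a uniformly chosen different value, where $\chi>0$ is constant.

**Selection:** Keep the $\mu$ fittest among $\xi_t$ and the offspring. Selection is *strict* if members of $\xi_t$ always win ties against offspring.

This model includes both EAs studied by He and Yao (2004). Let $\tau_\beta$ be the first generation containing an individual of fitness at least $\beta f^*$. Throughout, $n\ge\max\{2,2\chi\}$, and constants may depend on $\Gamma$, $\chi$ and $\beta$.

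Call $\Gamma$ *firm* if, for every ordered pair of values $a\ne e$, some instance has a 1-local optimum in which changing some variable from $a$ to $e$ strictly lowers the fitness. Call $\Gamma$ a *core* if, for every value $a$, some instance uses $a$ in all its optimal solutions (Huber et al., 2014). Every core is firm: take an optimal solution of that instance with the fewest occurrences of $a$.

The lower bounds use the following condition.

**Condition (T):** Selection is strict, or $q=2$, or $\Gamma$ is firm.

## 3. Drift analysis for the approximation threshold

We use the additive drift theorem (He and Yao, 2004, Lemma 1) in the following standard form.

LEMMA 1. *Let $V_t$ take finitely many non-negative values. If the mean of $V_t-V_{t+1}$, given the past, is at least $c>0$ whenever $V_t>0$, then the mean time to reach $0$ is at most $V_0/c$.*

Definition (1) ranges over instances of all sizes, and it guarantees only that some improvement exists below $\alpha f^*$. Our first theorem shows that $\alpha$ can be computed and that a substantial improvement exists.

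THEOREM 1. *The number $\alpha(\Gamma)$ is rational and computable from $\Gamma$. There is a constant $C$ such that every instance and every $x$ satisfy*

$$\Delta_r(x)\ge n^{-C}\,(\alpha f^*-f(x)).\tag{2}$$

A single form of distance function therefore serves for all languages:

$$V(\xi)=\max\Big\{0,\ \alpha f^*-\max_{x\in\xi}f(x)\Big\}.$$

THEOREM 2. *For every language, instance, initial population and tie-breaking rule,*

$$\mathbf E[V(\xi_t)-V(\xi_{t+1})\mid \xi_0,\dots,\xi_t]\ \ge\ \frac{V(\xi_t)}{\mu\,n^{O(1)}}\tag{3}$$

*and $\mathbf E[\tau_\alpha\mid\xi_0]\le\mu\,n^{O(1)}$. The polynomials do not depend on the weights.*

No larger ratio is possible.

THEOREM 3. *Assume (T) and let $\alpha<\beta\le1$. For all large $n$ divisible by $q^2$, there are an instance with integer weights $n^{O(1)}$ and an initial population such that*

$$\mathbf E[\tau_\beta\mid\xi_0]\ge n^{\Omega(n)}/\lambda .$$

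*For $\mu=\lambda=1$, a bound $\mathbf E[\tau_\beta]\ge n^{\Omega(n)}$ also holds under uniformly random initialisation.*

## 4. Drift analysis for selected languages

### 4.1. *Analysis of cores and other firm languages*

For firm languages, changes of a single variable determine the threshold. A function is *separable* if it is a sum of real functions of one argument each.

THEOREM 4. *Let $\Gamma$ be firm.*

1. *The threshold $\alpha$ is the largest number for which there are $\nu_{a,b,e}\ge0$ with*
$$\sum_i\sum_{e\ne a_i}\nu_{a_i,b_i,e}\big(\varphi(\mathbf a^{i\to e})-\varphi(\mathbf a)\big)\ \ge\ \alpha\,\varphi(\mathbf b)-\varphi(\mathbf a)\tag{4}$$
*for all $\varphi\in\Gamma$ and all argument tuples $\mathbf a,\mathbf b$.*
2. *For $0<\varepsilon\le1/2$, $\mathbf E[\tau_{\alpha-\varepsilon}\mid\xi_0]=O(\mu n\ln(1/\varepsilon))$.*
3. *We have $\alpha=1$ if and only if every function in $\Gamma$ is separable.*

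Thus, in a core, any interaction between variables gives $\alpha<1$. This includes non-separable submodular cores, which linear programming solves in polynomial time when they are written as minimisation problems.

### 4.2. *Analysis of Boolean languages*

Let $D=\{0,1\}$. For $\varphi\in\Gamma$ and a tuple $\mathbf a$, let $A_j(\varphi,\mathbf a)$ be the sum of $\varphi(\mathbf a')-\varphi(\mathbf a)$ over all $\mathbf a'$ obtained by turning exactly $j$ zeros of $\mathbf a$ into ones.

Call $\Gamma$ *ascending* if every sequence $A_1(\varphi,\mathbf a),A_2(\varphi,\mathbf a),\dots$ either vanishes or has a positive first non-zero term. Define *descending* by exchanging $0$ and $1$.

THEOREM 5. *A Boolean language has $\alpha=1$ if and only if it consists of linear functions, or is ascending, or is descending.*

Every language of non-decreasing functions is ascending. The product $a_1\cdots a_r$ is an example, and it shows that the radius $r$ in (1) cannot be reduced.

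Ascending languages need not be monotone. For rational $\theta\ge0$, consider the single constraint

$$\varphi(a,b)=\theta a+[a=b].$$

At $(0,0)$ we have $A_1=\theta-2$ and $A_2=\theta$, and Theorem 5 gives $\alpha=1$ exactly when $\theta\ge2$. For $\theta<2$, the all-zero string is a 2-local optimum on a large complete digraph, so $\alpha\le1/(\theta+1)$. The threshold therefore jumps at $\theta=2$.

## 5. Drift analysis for languages in general: A dichotomy

Fix an EA whose $\mu$ and $\lambda$ are polynomially bounded in $n$. Following He and Yao (2004), we consider two classes of languages.

**Easy Class:** $\mathbf E[\tau_1\mid\xi_0]$ is bounded by a polynomial in $n$ for all instances and all $\xi_0$.

**Hard Class:** For infinitely many $n$, some instance and some $\xi_0$ have $\mathbf E[\tau_1\mid\xi_0]\ge2^{\Omega(n)}$.

### 5.1. *Characteristics of easy languages*

THEOREM 6. *Under (T), the following statements are equivalent, and it is decidable whether they hold.*

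1. *$\Gamma$ is in the Easy Class.*
2. *$\Gamma$ is not in the Hard Class.*
3. *$\alpha(\Gamma)=1$, that is, every $r$-local optimum of every instance is global.*
4. *The distance function $f^*-\max_{x\in\xi}f(x)$ satisfies (3) on all instances.*

So no language has intermediate difficulty, and the classes do not depend on $\mu$, $\lambda$ or $\chi$. Long paths are never the only cause of hardness for a language. Moreover, whenever some distance function proves that a language is easy, the fitness gap does so too.

### 5.2. *Characteristics of hard languages*

Hardness is not caused by a small mutation rate or by a rare initial population.

THEOREM 7. *Assume (T) and $\alpha<1$. The following hold on instances with integer weights $n^{O(1)}$.*

1. *Let each offspring use a mutation rate in $(0,1/2]$, chosen by any random or adaptive rule. For all large $n$ divisible by $q^2$, some instance and initial population have $\mathbf E[\tau_1\mid\xi_0]\ge2^{\Omega(n)}/\lambda$.*
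2. *Let $\mu=\lambda=1$, with rate $\chi/n$ and uniformly random initialisation. There is $c>0$ such that, for all large $n$, some instance (in which most variables are unconstrained) has*
$$\mathbf P(\tau_1\le n^{c\ln n})\le n^{-c\ln n}.$$

The second part also rules out polynomially many independent restarts. Sutton (2016) proved superpolynomial bounds with high probability for three particular problems.

### 5.3. *The role of ties*

Let $\psi$ be the symmetric function on $\{0,1,2\}^2$ with $\psi=1$ on $\{0,1\}^2$, $\psi(0,2)=0$, $\psi(1,2)=3$ and $\psi(2,2)=4$.

THEOREM 8. *The language $\{\psi\}$ has $\alpha\le1/4$. Nevertheless, the $(1+1)$ EA that accepts ties solves every instance with integer weights of sum $W$ in mean time $O(n^2W)$, from any initial point.*

Hence Theorem 3 is false without Condition (T).

## 6. Conclusions and discussions

Under Condition (T), one computable number determines what an elitist, mutation-only EA can guarantee in polynomial mean time on a constraint language. The Easy and Hard Classes are then exhaustive and decidable, and they are explicit for cores and for bit strings.

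Several questions remain. We have not optimised the exponent in Theorem 2. The threshold concerns mean times on worst-case instances, so typical runs from a random start may reach a better ratio. Crossover and non-elitist selection are not covered. Finally, Theorem 8 shows that EAs which accept ties need a different criterion on non-firm languages over three or more values.

## Appendix

### Symmetrisation

A *type* is a pair $(a,b)\in D^2$. A *move* is a triple $(a,b,e)\in D^3$ with $e\ne a$. A *pattern* is a triple $(\varphi,\mathbf a,\mathbf b)$, where $\mathbf a,\mathbf b$ are argument tuples of $\varphi\in\Gamma$. A *profile* is a non-negative vector $w$ indexed by patterns. Put

$$X(w)=\sum w_{\varphi,\mathbf a,\mathbf b}\,\varphi(\mathbf a),\qquad Y(w)=\sum w_{\varphi,\mathbf a,\mathbf b}\,\varphi(\mathbf b).$$

Given an instance $f$ and assignments $x,y$, variable $i$ has type $(x_i,y_i)$. The *profile of $(f,x,y)$* records the total weight of the constraints with each pattern $(\varphi_l,x_{S_l},y_{S_l})$. It satisfies $X(w)=f(x)$ and $Y(w)=f(y)$.

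Conversely, a profile $w$ and an integer $N\ge r$ define an instance $F_{w,N}$ with $N$ variables of each type. The weight of $(\varphi,\mathbf a,\mathbf b)$ is spread evenly over all constraints $\varphi$ on tuples of distinct variables of types $(a_1,b_1),(a_2,b_2),\dots$. Let $x^\circ$ and $y^\circ$ assign $a$ and $b$, respectively, to the variables of type $(a,b)$. Then $(F_{w,N},x^\circ,y^\circ)$ has profile $w$.

For fixed rational $w$, a multiple of $F_{w,N}$ has integer weights $N^{O(1)}$. This scaling does not affect the EA.

For an assignment $z$, let $k_{a,b,e}$ count the variables of type $(a,b)$ with value $e\neq a$. The sum $|k|$ of these counts is $d(z,x^\circ)$. The gain

$$G_{N,k}(w)=F_{w,N}(z)-X(w)$$

depends on $z$ only through $k$, and is linear in $w$. Its coefficients are expectations under sampling without replacement. For fixed $k$ they are explicit rational functions of $N$ with rational coefficients.

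For a non-negative vector $p$ indexed by moves, define the polynomial

$$P_w(p)=\sum w_{\varphi,\mathbf a,\mathbf b}\big(\mathbf E\,\varphi(Z)-\varphi(\mathbf a)\big).$$

Here the $Z_i$ are independent, equal to $e\ne a_i$ with probability $p_{a_i,b_i,e}$ and to $a_i$ otherwise. Sampling with and without replacement differ by at most $r^2/N$ in total variation. Hence, for fixed $w$ and uniformly in $k$,

$$G_{N,k}(w)=P_w(k/N)+O(1/N).\tag{5}$$

For a move $m$, let $\ell_m(w)=\partial P_w/\partial p_m(0)$. If $w$ is the profile of $(f,x,y)$, then

$$\ell_{a,b,e}(w)=\sum_{i\text{ of type }(a,b)}\big(f(x^{i\to e})-f(x)\big).\tag{6}$$

LEMMA 2. *Let $w$ be the profile of $(f,x,y)$, where $f$ has $n$ variables.*

1. *If $N\ge\max\{n,r\}$ and $|k|\le r$, then $G_{N,k}(w)\le\Delta_r(x)$.*
2. *If $x$ is an $r$-local optimum, there is $\delta>0$ such that $x^\circ$ is a $\delta N$-local optimum of $F_{w,N}$ for all large $N$. Moreover, $P_w(p)\le0$ for $|p|\le\delta$.*

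*Proof.* Let $\iota$ be a uniformly random type-preserving injection from the variables of $f$ to those of $F_{w,N}$. Given $z$, put $Z_i=z_{\iota(i)}$. By linearity of expectation, $F_{w,N}(z)=\mathbf Ef(Z)$. Also $d(Z,x)\le d(z,x^\circ)$. This proves part 1.

For part 2, let $\delta\le1/4$, $N\ge4n$ and $d(z,x^\circ)\le\delta N$. Say that $v$ *extends* $u$ if $v\ne u$ and $v$ agrees with $u$ wherever $u$ differs from $x$.

Condition on the images of all variables except $i$. At most $\delta N$ of the possible images of $i$ are changed in $z$, and at least $N-\delta N-n\ge N/2$ are unchanged. Applying this to one variable at a time gives

$$\mathbf P(Z=v)\le2\delta\,\mathbf P(Z=u)\quad\text{whenever }v\text{ extends }u.\tag{7}$$

If $x$ is optimal, then $\mathbf Ef(Z)\le f(x)$ trivially. Otherwise take any $v$ with $f(v)>f(x)$. For a set $U$ of variables on which $v$ and $x$ differ, let $g(U)$ be the gain from copying $v$ into $x$ on $U$.

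The function $g$ is a non-zero multilinear polynomial of degree at most $r$ in the indicator vector of $U$. If $U$ is inclusion-minimal with $g(U)\ne0$, then $g(U)$ is the coefficient of the monomial of $U$. So $|U|\le r$, and local optimality gives $g(U)<0$. Thus every $v$ fitter than $x$ extends some $u$ that is less fit than $x$.

Let $g_+$ be the largest gain and $g_-$ the smallest positive loss relative to $x$. Let $\pi$ be the largest value of $\mathbf P(Z=u)$ with $f(u)<f(x)$. By (7),

$$\mathbf Ef(Z)-f(x)\le\pi\,(2\delta q^ng_+-g_-).$$

This is non-positive for a small $\delta$ independent of $N$. The claim about $P_w$ follows from (5) by letting $N\to\infty$. ∎

A non-empty set $B$ of equally fit assignments is a *trap of radius $R$* if no assignment within distance $R$ of $B$ is fitter. The trap is *closed* if all such assignments outside $B$ are strictly less fit.

A profile $w$ is a *pin* if, for some $\delta\in(0,1]$, we have $P_w(p)<0$ whenever $0<|p|\le\delta$. For example, $w$ is a pin if $\ell_m(w)<0$ for all moves $m$.

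LEMMA 3. *Let $w$ be a pin with constant $\delta$. For large $N$, the instance $F_{w,N}$ has a closed trap of radius $\delta N/2$, with fitness between $X(w)$ and $X(w)+O(1/N)$. Consequently $X(w)\ge\alpha Y(w)$.*

*Proof.* Let $B$ be the set of fittest assignments in the ball of radius $\delta N$ around $x^\circ$. The bounds on its fitness follow from (5).

By compactness, $P_w$ is at most a negative constant on $\delta/2\le|p|\le\delta$. So for large $N$, the set $B$ lies within distance $\delta N/2$ of $x^\circ$. Its neighbourhood of radius $\delta N/2$ then stays inside the ball, and $B$ is a closed trap.

The members of $B$ are $r$-local optima, so $X(w)+O(1/N)\ge\alpha F_{w,N}^*\ge\alpha Y(w)$. ∎

LEMMA 4.

1. *If $\Gamma$ is firm, there is a rational profile $w^\circ$ with $\ell_m(w^\circ)<0$ for all moves $m$.*
2. *If $\Gamma$ is Boolean and ascending or descending, then $\alpha=1$.*
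3. *If $\Gamma$ is Boolean and is not firm, ascending or descending, there is a rational pin $w$ with $X(w)<Y(w)$.*

*Proof.* (1) Choose a witness $(f,x)$ of firmness for each pair $a\ne e$. Add the profiles of $(f,x,y)$ over these witnesses and over all $q$ constant assignments $y$. By (6), all $\ell_m$ are negative for the sum. They remain negative for a nearby rational profile.

For the other parts, let $g_{\varphi,\mathbf a}(\sigma)$ be the mean gain of $\varphi$ when each zero of $\mathbf a$ is raised independently with probability $\sigma$. If $\mathbf a$ has $h$ zeros, then

$$g_{\varphi,\mathbf a}(\sigma)=\sum_{j=1}^hA_j(\varphi,\mathbf a)\,\sigma^j(1-\sigma)^{h-j}.$$

For small $\sigma>0$, this has the sign of the first non-zero $A_j$. If all $A_j$ vanish, then $\varphi(\mathbf a)=\varphi(\mathbf 1)$.

(2) By symmetry, let $\Gamma$ be ascending. At a maximiser of $\varphi$ all $A_j$ are non-positive, and hence zero. So $\mathbf 1$ maximises every $\varphi\in\Gamma$.

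Let $x$ be an $r$-local optimum of $f$. Lemma 2(2) gives $\sum_l\omega_l\,g_{\varphi_l,x_{S_l}}(\sigma)\le0$ for small $\sigma$. Each term either vanishes identically or is positive for small $\sigma>0$. So all terms vanish, and $f(x)=f(\mathbf 1)=f^*$.

(3) A maximiser of a single constraint is a 1-local optimum. Since $\Gamma$ is not firm, we may assume by symmetry that raising a zero in a maximiser of any $\varphi\in\Gamma$ always gives a maximiser.

Since $\Gamma$ is not ascending, some $g_{\varphi,\mathbf a}$ is negative for small $\sigma>0$. Then $\mathbf a$ is not a maximiser, so $\varphi(\mathbf a)<\varphi(\mathbf 1)$. Let $\mathbf u$ be a maximiser of $\varphi$ with the fewest ones. As $\varphi$ is not constant, $\mathbf u\ne\mathbf 0$. Lowering any one of $\mathbf u$ is a strict loss.

Flip zeros with probability $\sigma_0$ and ones with probability $\sigma_1$. Let $H(\sigma_0,\sigma_1)$ be the mean gain of $\varphi$ at $\mathbf a$ plus $\Lambda$ times its mean gain at $\mathbf u$. Then

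$$H(\sigma_0,\sigma_1)=g_{\varphi,\mathbf a}(\sigma_0)+\sigma_1H_1(\sigma_0,\sigma_1)$$

for a polynomial $H_1$, and $H_1(0,0)<0$ for a large integer $\Lambda$. So $H<0$ at all small non-negative arguments other than the origin.

Give the patterns $(\varphi,\mathbf a,\mathbf 1)$, $(\varphi,\mathbf u,\mathbf 1)$, $(\varphi,\mathbf a,\mathbf 0)$ and $(\varphi,\mathbf u,\mathbf 0)$ the weights $1,\Lambda,\varepsilon$ and $\varepsilon\Lambda$. Then

$$P_w(p)=H(p_{0,1,1},p_{1,1,0})+\varepsilon H(p_{0,0,1},p_{1,0,0}),$$

so $w$ is a pin. Finally, $Y(w)-X(w)=\varphi(\mathbf 1)-\varphi(\mathbf a)+O(\varepsilon)$, which is positive for small rational $\varepsilon>0$. ∎

### Proof of Theorem 1

For $N\ge r$, consider the linear program

$$\alpha_N=\min\{X(w);\ w\ge0,\ Y(w)=1,\ G_{N,k}(w)\le0\text{ for all }|k|\le r\}.\tag{8}$$

Its dimensions do not depend on $N$. The inequalities on $G_{N,k}$ say that $x^\circ$ is an $r$-local optimum of $F_{w,N}$. Hence

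$$w\ge0\text{ and }G_{N,k}(w)\le0\text{ for all }|k|\le r\quad\Longrightarrow\quad\alpha Y(w)-X(w)\le0.\tag{9}$$

In particular $\alpha_N\ge\alpha$. Conversely, let $x$ be an $r$-local optimum and $y$ an optimum of an instance with $f^*>0$. By Lemma 2(1), the profile of $(f/f^*,x,y)$ is feasible for all large $N$. Therefore $\alpha_N\to\alpha$.

The coefficients of (8) lie in the field $\mathbb Q(N)$, which we order by eventual sign as $N\to\infty$. Solve (8) over this field by enumerating its bases. Only finitely many signs are tested, so the result is a computable rational function equal to $\alpha_N$ for all large $N$. Its limit $\alpha$ is rational and computable.

By (9) and Farkas' lemma, there are $\nu_k\ge0$ such that

$$\alpha Y(w)-X(w)\le\sum_{|k|\le r}\nu_k\,G_{N,k}(w)\qquad\text{for all }w\ge0.\tag{10}$$

Condition (10) is one linear inequality in $\nu$ for each pattern. After clearing denominators, this system has fixed dimensions and integer coefficients of size $N^{O(1)}$. Its non-negative solutions form a non-empty pointed polyhedron. By Cramer's rule, a vertex has $\sum_k\nu_k\le N^{O(1)}$.

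Now take any instance, any $x$, an optimum $y$, and $N=\max\{n,r\}$. Apply (10) to the profile of $(f,x,y)$. Lemma 2(1) gives $\alpha f^*-f(x)\le N^{O(1)}\Delta_r(x)$, which is (2). ∎

### Proof of Theorem 2

By (2), each fittest individual has a change of at most $r$ variables that lowers $V$ by at least $n^{-C}V$. Such an offspring is produced with probability at least

$$\frac1\mu\Big(\frac{\chi}{(q-1)n}\Big)^r\Big(1-\frac\chi n\Big)^n .$$

As $V$ never increases, the drift is at least $\gamma V$, where $\gamma=\Omega(n^{-C-r}/\mu)$. This proves (3).

Divide the run into phases. A phase that starts with $V=v>0$ ends once $V\le v/2$. Lemma 1, applied to $V\cdot[V>v/2]$, bounds its mean length by $2/\gamma$.

We bound the number of phases by an argument of Goemans (see Radzik, 1998). Write $f(z)=\langle s,I(z)\rangle$ for a real vector $s$, where $I(z)\in\{0,1\}^L$ lists the indicators of all events $z_S=\mathbf a$ with $|S|\le r$. Here $L=O(n^r)$.

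Write $\alpha=K'/K$ with integers $0\le K'\le K$. Let $y$ be optimal, and let $x_1,\dots,x_h$ be fittest individuals at the starts of successive phases. Put $u_j=K'I(y)-KI(x_j)$. A positive multiple of $s$ solves the system

$$\langle s',u_j-2u_{j+1}\rangle\ge0\quad(j<h),\qquad\langle s',u_h\rangle\ge1 .$$

Its coefficients are integers of absolute value at most $3K$. By Cramer's rule, it has a solution $s'$ with entries of absolute value at most $L!\,(3K)^L$. For this solution,

$$2^{h-1}\le\langle s',u_1\rangle\le LK\,L!\,(3K)^L .$$

So every run has $O(n^r\ln n)$ phases, and $\mathbf E[\tau_\alpha\mid\xi_0]=O(\gamma^{-1}n^r\ln n)$. ∎

### Proof of Theorem 3

Choose $N_0$ with $\alpha_{N_0}<\beta$ and a rational optimal solution $w$ of (8). Then $X(w)<\beta Y(w)$. Apply Lemma 2(2) to $(F_{w,N_0},x^\circ,y^\circ)$. It shows that $\{x^\circ\}$ is a trap of radius $\delta N$ in $F_{w,N}$ for large $N$, and that $P_w\le0$ near the origin.

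If selection is not strict, then $\Gamma$ is firm or Boolean. Since $\alpha<1$, Lemma 4 supplies a rational pin $w^\circ$. Replace $w$ by $w+\varepsilon w^\circ$ for a small rational $\varepsilon>0$. This is a pin and still satisfies $X(w)<\beta Y(w)$, so Lemma 3 applies.

In either case there is $\delta\in(0,1]$ such that, for large $N$, the instance $F_{w,N}$ has a trap $B$ of radius $R=\delta N/2$ and fitness below $\beta F_{w,N}^*$. The trap is closed if selection is not strict.

Let $n=q^2N$ and start all individuals in $B$. The population stays in $B$ until some mutation changes at least $j=\lfloor R\rfloor+1$ variables. In each generation this has probability at most

$$\lambda\binom nj\Big(\frac\chi n\Big)^j\le\frac{\lambda\chi^j}{j!}=\lambda\,n^{-\Omega(n)}.$$

This proves the first bound. A uniformly random individual lies in $B$ with probability at least $q^{-n}$, and $q^{-n}n^{\Omega(n)}=n^{\Omega(n)}$. ∎

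### Proof of Theorem 4

(1) Let

$$\alpha'=\min\{X(w);\ w\ge0,\ Y(w)=1,\ \ell_m(w)\le0\text{ for all }m\}.$$

By (6), normalised profiles of $r$-local optima are feasible, so $\alpha'\le\alpha$. If $w$ is feasible and $w^\circ$ is as in Lemma 4(1), then $w+\varepsilon w^\circ$ is a pin. Lemma 3 with $\varepsilon\to0$ gives $X(w)\ge\alpha$. Hence $\alpha'=\alpha$, and (4) is the dual program.

(2) Sum (4) over the constraints of an instance, using a fittest individual $x$ and an optimum $y$. This shows that the positive gains of single-variable changes at $x$ add up to $\Omega(V)$. The same is true after each gain is capped at $V$.

Given the parent, each such change has probability $\Omega(1/n)$. So the drift is $\Omega(V/(\mu n))$, and a phase as in the proof of Theorem 2 has mean length $O(\mu n)$. After $\lceil\log_2(1/\varepsilon)\rceil$ phases, $V\le\varepsilon f^*$.

(3) In a separable instance every 1-local optimum is global. For the converse, assume (4) with $\alpha=1$.

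Sum (4) over the constraints of a witness of firmness for $(a,e)$, taking $y=x$. The right side is zero. On the left, every single-variable gain is non-positive, and one with coefficient $\nu_{a,a,e}$ is negative. Hence $\nu_{a,a,e}=0$.

A *slice* is a unary function obtained by fixing all but one argument of some $\varphi\in\Gamma$. Let $\mathcal U$ be the cone generated by the slices. Applying (4) to tuples that differ in one place gives

$$\sum_{e\ne a}\nu_{a,b,e}\,(u(e)-u(a))\ge u(b)-u(a)\qquad(u\in\mathcal U).\tag{11}$$

As a function of its distinguished variable, a witness for $(a,e)$ is a constant plus a member of $\mathcal U$. That member is maximal at $a$ and smaller at $e$. Summing over $e$ gives $u_a\in\mathcal U$ whose only maximiser is $a$.

Call $a\ne b$ *adjacent* if $\{a,b\}$ is the set of maximisers of some $u\in\mathcal U$. A graph of this kind was used by Thapper and Živný (2016). We show that it is connected.

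Let $v_a$ be the vector of the values of all slices at $a$. Consider the pointed polyhedron

$$\Pi=\{v-v';\ v\in\operatorname{conv}\{v_a;\ a\in D\},\ v'\ge0\}.$$

Perturbing the coefficients of $u_a$ to be positive gives a functional that exposes $v_a$. So the vertices of $\Pi$ are exactly the $q$ distinct points $v_a$. The vertices of a pointed polyhedron are connected by its bounded edges. Each bounded edge of $\Pi$ is exposed by a non-negative functional, so its ends are adjacent values. This proves connectivity.

Let $a,b$ be adjacent. Using the defining function in (11) gives $\nu_{a,b,e}=0$ for $e\ne b$. Using $u_a$ and $u_b$ then gives $\nu_{a,b,b}=1$.

Now fix all but two arguments of $\varphi$, and let $\{a,b\}$ and $\{a',b'\}$ be adjacent pairs. Inequality (4) becomes

$$\varphi(b,b')-\varphi(b,a')-\varphi(a,b')+\varphi(a,a')\le0 .$$

Exchanging $a$ and $b$ gives the opposite inequality, so this mixed difference is zero. Summing along paths in the graph shows that all mixed differences are zero. The effect of changing one argument is therefore independent of the others, and $\varphi$ is separable. ∎

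### Proof of Theorem 5

Linear functions are separable, and Lemma 4(2) covers the other two cases. Suppose that $\Gamma$ is in none of the three. If it is firm, then $\alpha<1$ by Theorem 4(3). Otherwise $\alpha<1$ by Lemmas 4(3) and 3. ∎

### Proof of Theorem 6

Statement 1 clearly implies 2. Theorem 3 with $\beta=1$ shows that 2 implies 3, and Theorem 2 shows that 3 implies 4. The phase argument in the proof of Theorem 2, with $1$ in place of $\alpha$, shows that 4 implies 1. Decidability follows from Theorem 1. ∎

### Proof of Theorem 7

Take $w$, $\delta$ and $R=\delta N/2$ from the proof of Theorem 3 with $\beta=1$.

(1) Let $\varphi\in\Gamma$ be non-constant with maximiser $\mathbf a$. Let $w'$ put weight one on the pattern $(\varphi,\mathbf a,\mathbf a)$. Then $G_{N,k}(w')\le0$ for all $k$, $P_{w'}\le0$, and $X(w')=Y(w')$.

So, for any fixed integer $\Lambda>0$ and large $N$, the instance $F_{w+\Lambda w',N}$ again has a non-optimal trap $B$ of the same radius $R$. It is closed if selection is not strict, and its fitness is at least $\Lambda X(w')$.

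Consider a parent in $B$ mutated at rate $\rho$, and put $\rho_0=\delta/(4q^2)$.

**Case 1: $\rho\le\rho_0$.** The mean number of changes is at most $R/2$. By Chernoff bounds, more than $R$ changes occur with probability $e^{-\Omega(N)}$.

**Case 2: $\rho_0<\rho\le1/2$.** Each variable takes each value with probability at least $\rho_0/q$. Except with probability $e^{-\Omega(N)}$, every value then has frequency at least $\rho_0/(2q)$ in every type.

Such an offspring $z$ satisfies $F_{w',N}(z)\le X(w')-\kappa$, where $\kappa>0$ is independent of $\Lambda$ and of large $N$. The values of $F_{w,N}$ are bounded independently of $N$. Choose $\Lambda$ so that $\Lambda\kappa$ exceeds this bound. Then $z$ is less fit than $B$.

In both cases, a population in $B$ leaves it with probability at most $\lambda e^{-\Omega(n)}$ per generation.

(2) Let $N=\lfloor\ln n/(6q^2\ln q)\rfloor$ and $M=\lfloor n^{1/3}\rfloor$. Take $M$ disjoint copies of $F_{w,N}$, scaled to have integer weights and values of size $N^{O(1)}$. They use $L=Mq^2N$ variables, and the others are unconstrained. Put $\eta=L\chi/n$.

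Call a copy *locked* if it has been in its trap since the start. Initially, the copies are locked independently, each with probability at least $n^{-1/6}$. So at least $n^{1/6}/4$ are locked, except with probability $\exp(-\Omega(n^{1/6}))$.

Call a mutation *large* if it changes more than $R$ of the $L$ variables. This has probability at most $\eta^R=n^{-\Omega(\ln n)}$.

In a given step, let $\mathcal E$ be the event that the changes outside the locked copies would, on their own, strictly raise the fitness. The step is *good* if $\mathcal E$ occurs and no variable of a locked copy is changed. It is *bad* if the mutation is not large, is accepted, and unlocks a copy.

In a bad step no locked copy gains, and one strictly loses if selection is not strict. So a bad step requires both $\mathcal E$ and a change in a locked copy. Given the past, these two events are independent. Therefore

$$\mathbf P(\text{bad})\le\eta\,\mathbf P(\mathcal E),\qquad\mathbf P(\text{good})\ge(1-\eta)\,\mathbf P(\mathcal E).$$

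Among the steps that are good or bad, each is thus bad with conditional probability at most $\eta$.

A good step raises the fitness by at least one, so there are at most $J=MN^{O(1)}$ good steps. The probability that $N$ bad steps ever occur is at most

$$\binom{J+N}{N}\eta^N\le\big((J+N)\eta\big)^N=n^{-\Omega(\ln n)},$$

since $(J+N)\eta\le n^{-1/3+o(1)}$.

Fewer than $N$ bad steps unlock at most $NR<n^{1/6}/4$ copies. Apart from the exceptional events above, some copy therefore stays locked until a large mutation occurs. A union bound over $n^{c\ln n}$ steps, with $c$ small, completes the proof. ∎

### Proof of Theorem 8

Instances are weighted graphs, and the all-2 assignment is optimal. On the complete graph with four vertices and unit weights, the all-zero assignment is a 2-local optimum of ratio $1/4$.

Fix an instance and a non-optimal fitness level. Call a point *improvable* if some single-variable change is a strict gain. A point with an edge between a 0 and a 2 is improvable, by changing that 0 to 1.

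The remaining points of the level are partitioned into cubes. In a cube, a set $S$ of vertices has value 2, the neighbours of $S$ outside $S$ have value 1, and all other vertices are free in $\{0,1\}$. The fitness is constant on each cube.

Since the level is not optimal, some edge has an end $i\notin S$. Let $W_a$ be the weight of the edges from $i$ to vertices of value $a$. Complementing the free bits shows that $W_0\le W_1$ on at least half of the cube. At these points, changing $i$ to 2 gains $-W_0+2W_1+W_2>0$. So at least half of each cube is improvable.

Let $h$ be a real function on a cube, with mean $\bar h$. The previous paragraph and the Poincaré inequality for the cube give

$$\|h\|^2\le4\sum_{z\text{ improvable}}h(z)^2+5\|h-\bar h\|^2,\qquad 2\|h-\bar h\|^2\le\sum_{\text{cube edges }zz'}(h(z)-h(z'))^2 .$$

Let $Q$ be the transition matrix of the EA restricted to the level. It is symmetric because ties are accepted. For any real function $h$ on the level,

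$$\langle h,h-Qh\rangle=\sum_z\mathbf P(\text{improvement}\mid z)\,h(z)^2+\sum_{\{z,z'\}}Q(z,z')\,(h(z)-h(z'))^2 .$$

Each single-variable change has probability $\Omega(1/n)$. By the two inequalities above, the right side is $\Omega(1/n)\|h\|^2$.

The diagonal entries of $Q$ are at least $(1-\chi/n)^n=\Omega(1)$, so its eigenvalues are also bounded away from $-1$. Hence $\|Q\|\le1-\Omega(1/n)$.

The probability of staying on the level for $t$ steps is at most $3^{n/2}\|Q\|^t$, so the mean stay is $O(n^2)$. There are at most $4W$ non-optimal levels. ∎
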